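\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pl}{\underline{p}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Rising Expectations and Collapse:\\ Public Good Provision with a Governor over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a repeated version of the public good game of Anwar, Matros and SenGupta. In that game $k$ of $N$ citizens are audited, and a reputation-sensitive Governor embezzles the common fund unless it suffices to meet the standard she believes the public expects. Here, heterogeneous citizens revise their contributions one at a time, myopically and with noise. The standard is a moving average of past funds with a memory of $k^\theta$ periods, where $\theta>1/2$ and $\theta\ne2/3$. We find the large-population limit of this process, started from free-riding, when $k$ grows at least like a power of $N$, the marginal return is of order $\sqrt{k}/N$, and regularity conditions hold. Compliance rises to an explicit ceiling. Over polynomial horizons no provision policy gets beyond this ceiling, even with commitment and history dependence, and no fixed nondecreasing provision rule raises compliance at all. If $\theta>2/3$, the ceiling cannot be held: compliance collapses and the rise begins again, along an explicit periodic path. If $\theta<2/3$, compliance stays at the ceiling and the Governor takes the whole fund with probability one half. Lowering the standard by a generic amount of order $\sqrt k$, which is negligible per capita, removes the collapses.

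\medskip\noindent\textbf{Keywords}: Public goods; Embezzlement; Adaptive expectations; Evolutionary dynamics; Cycles.

\noindent\textbf{JEL Codes}: C73, D73, H26, H41
\end{abstract}

\section{Introduction}

A government that audits few taxpayers depends on the others paying voluntarily, and those who pay depend on officials who could keep the money. When neither side can be compelled, much rests on what the public has come to expect. Expectations, however, are formed by experience. A run of good years raises the standard to which officials are held, and with it the revenue needed to meet that standard. Can this feedback lead a society out of free-riding? If it can, how far does it go, and does the improvement last?

Anwar, Matros and SenGupta (2022), henceforth AMS, provide a game in which these questions can be posed. Their Governor suffers a fixed reputational loss if she provides less than the expected fund. She therefore meets expectations when she can, and takes everything when she cannot. In the one-shot game with identical citizens, a free-riding equilibrium and an efficient equilibrium may coexist. AMS leave open which outcome arises, and they name heterogeneous populations and dynamics as directions for further work.

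This paper lets their game be played repeatedly. In each period one citizen reconsiders whether to contribute. He knows the current standard and the number of contributors, draws a private cost, and acts myopically. The standard is a moving average of the funds collected so far, with a memory of about $k^\theta$ periods, where $\theta>1/2$. We start from free-riding and let the population grow, under the scaling and regularity conditions of Section~\ref{sec:model}. The marginal return from the public good tends to zero at rate $\sqrt k/N$, so an honest government would give citizens almost no reason to pay. The following three results hold over any horizon polynomial in $N$.

First, rising expectations raise compliance as far as any provision policy could. For $\theta\neq 2/3$, the share of voluntary contributors climbs to an explicit ceiling $p^*$ (Theorem~\ref{thm:main}). A government that could commit to any history-dependent way of spending the fund would not get past $p^*$. One that committed to a fixed nondecreasing rule would not leave free-riding at all (Proposition~\ref{prop:limits}). If the distribution function of costs is concave, the Governor also embezzles, at each level of compliance, no more than any policy sustaining that level would have to withhold.

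Second, the same process destroys what it has built. As compliance rises, the margin between the expected fund and the standard narrows and embezzlement becomes more frequent. If $\theta>2/3$, compliance collapses on reaching the ceiling, expectations follow it down, and the rise starts again. The limit is a deterministic cycle, whose shape and period we compute. The exponent $2/3$ is sharp. Below it the economy stays at the ceiling, where the whole fund is embezzled with probability one half.

Third, a very small amount of expectation management changes the outcome. Suppose the standard is kept below the moving average by a generic amount of order $\sqrt k$. Then compliance converges and does not collapse. If the return is a large enough multiple of $\sqrt k/N$, the slack can be chosen so that nearly everyone who is able to pay does so and nearly all of the fund is spent on the public good (Corollary~\ref{cor:eff}).

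Our work belongs to the literature on threshold public goods (Palfrey and Rosenthal, 1984). The Governor acts as a budget breaker in the sense of Holmstr\"om (1982). The one-period bound on incentives behind Proposition~\ref{prop:limits} is a Neyman--Pearson argument, in the tradition of the bounds on influence in Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Dziuda, Gitmez and Shadmehr (2021) show that raising an exogenous threshold can make success more likely. The closest dynamic analysis is Myatt and Wallace (2008), who apply noisy one-at-a-time revision, as in Blume (1993), to a game with a fixed threshold. In our setting a fixed threshold achieves nothing, and all the results come from its movement.

The idea that rising expectations prepare a breakdown goes back at least to Davies (1962). Karandikar, Mookherjee, Ray and Vega-Redondo (1998) study players whose own aspirations adapt, and Pichler and Shapiro (2017) observe recurrent collapses of cooperation in simulations of an aspiration-based network model. Bicchieri and Duffy (1997) and Phelan (2006) obtain cycles of corruption and of trust by other mechanisms. Besley (2020) studies the evolution of tax compliance under reciprocity, and Meacci, Mu\~noz and Nu\~no (2026) find tipping and hysteresis in a model with fiscal feedback. We know of no earlier result in which an adaptive standard attains the upper bound over all provision policies and thereby causes its own collapse.

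Mathematically, the economy is a fast--slow system whose rest point lies at a fold. Noise-induced excursions near such points are familiar from diffusion models of neurons (Muratov and Vanden-Eijnden, 2008; Berglund and Landon, 2012). With heterogeneous citizens, compliance and the standard do not form a Markov process, so we argue directly, by drift estimates in the style of Hajek (1982).

Section~\ref{sec:model} sets out the model and Section~\ref{sec:example} gives an example. Section~\ref{sec:analysis} derives incentives and the limits of provision policy. Section~\ref{sec:cycles} contains the main theorem, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{The Model}\label{sec:model}

There are $N$ citizens and a Governor, and time is $t=0,1,2,\dots$. The state at date $t$ consists of the actions $c_{it}\in\{0,1\}$ and the Governor's \emph{standard} $\tau_t$. Let $j_t=\sum_i c_{it}$, and call $y_t=j_t/N$ \emph{compliance}. Each period has three stages. The first two are taken from AMS.

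\paragraph{Stage 1: Contributions and Audits.}
Citizen $i$ pays one unit voluntarily if $c_{it}=1$. Nature audits $k$ citizens, drawn uniformly and afresh in each period. An audited shirker pays the unit and a deadweight penalty $z\ge0$. The fund $X_t$ is the number of citizens who contribute or are audited. We write $n=N-k$, so the expected fund is $k+ny_t$.

\paragraph{Stage 2: The Governor's Allocation.}
The Governor chooses provision $g\in[0,X_t]$ to maximize $X_t-g-\sigma\mathbf 1\{g<\tau_t\}$. She is reputation-sensitive, $\sigma\ge N$, and provides when indifferent. Her choice is therefore
\begin{equation}\label{eq:rule}
g_t=\tau_t\,\mathbf 1\{X_t\ge\tau_t\}.
\end{equation}
Every citizen receives $ag_t$, where $a>0$ is the marginal per capita return.

\paragraph{Stage 3: Revision.}
One citizen $i$, drawn uniformly, reconsiders his action. Holding $\tau_t$ and the other actions fixed, and averaging over a fresh audit, he computes the gain
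\[
\Delta_{it}=a\big(\E[g\mid i\text{ contributes}]-\E[g\mid i\text{ shirks}]\big).
\]
His net cost of contributing is $1-k(1+z)/N$ plus an independent private shock, which may be infinite. Let $F_i$ be the distribution function of this net cost. He contributes from date $t+1$ with probability $F_i(\Delta_{it})$, and shirks otherwise.

\paragraph{Beliefs and expectations.}
The Governor updates her standard from the funds she observes:
\begin{equation}\label{eq:update}
\tau_{t+1}=(1-\lambda)\tau_t+\lambda\Big(X_t-d\sqrt{kn/N}\Big).
\end{equation}
Her \emph{memory} is $1/\lambda$, and $d\ge0$ is a fixed \emph{slack}. The case $d=0$ is the adaptive counterpart of the condition $\tau=\E[X]$ in AMS.

\paragraph{Large populations.}
We let $N\to\infty$, with $k,a,\lambda$ and the $F_i$ depending on $N$. Put $w=\sqrt{kN/n}$. Up to a constant factor, this is the number of extra contributors needed to raise the expected fund by one standard deviation.
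\begin{enumerate}[label=(A\arabic*)]
\item $k\ge N^{c}$ for some $c>0$, $k/N\to\kappa\in[0,1)$, and $aN/w\to\alpha\in(0,\infty)$.
\item $1/\lambda=k^{\theta+o(1)}$ for some $\theta>1/2$.
\item On $[0,\infty)$, the $F_i$ are bounded away from $0$ and $1$ and have bounded first and second derivatives, uniformly in $i$ and $N$. Their average converges pointwise there to a function $F$ with $F'>0$.
\end{enumerate}
The \emph{free-riding level} is $\pl=F(0)$, the share who pay when payment has no effect on provision. The economy starts there: $y_0\to\pl$ and $\tau_0=k+ny_0$. Define
\[
x(p)=\kappa+(1-\kappa)p,\qquad
\Lambda(p)=\frac{\alpha\,x(p)}{\sqrt{2\pi p(1-p)}},\qquad
B(p)=F(\Lambda(p))-p .
\]
Here $x(p)$ is the fund per capita at compliance $p$. As we shall see, $\Lambda(p)$ is the gain from contributing when the standard equals the expected fund. The function $B$ is positive on $(0,\pl]$ and negative near $1$. Its least zero $p^*\in(\pl,1)$ is the \emph{ceiling}.
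\begin{enumerate}[label=(A\arabic*),start=4]
\item $B'(p^*)<0$.
\end{enumerate}
The equation $B(p)=0$ expresses $\alpha$ as a $C^1$ function of $p$. By Sard's theorem, (A4) therefore holds for almost every $\alpha$. We maintain (A1)--(A4) and the initial condition throughout.

\paragraph{Interpretation.}
Since $aN\to\infty$, provision is efficient by a wide margin, although the private return $a$ vanishes. A citizen revises once in $N$ periods on average. Any memory at least that long has $\theta\ge1$, so $\theta>2/3$ is the leading case.

\section{Illustrative Example}\label{sec:example}

Let $\kappa=0$ and $\alpha=0.4\sqrt{2\pi}\approx1$. Let $F(\Delta)=0.1+\Delta$ on $[0,1/2]$, extended concavely so that (A3) holds. Then $\Lambda(p)=0.4\sqrt{p/(1-p)}$, the free-riding level is $0.1$, and the ceiling is $0.5$. The results below have the following implications.

Under an honest Governor, or one with a fixed standard, a tenth of the citizens pay. Under the adaptive standard with $d=0$, compliance rises to one half. Along the way the expected fund exceeds the standard by a shrinking cushion:
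\begin{center}
\begin{tabular}{l|cccc}
Compliance & 0.2 & 0.3 & 0.4 & 0.5\\ \hline
Cushion, in standard deviations of the fund & 1.18 & 0.73 & 0.41 & 0\\
Probability that the whole fund is embezzled & 0.12 & 0.23 & 0.34 & 0.50
\end{tabular}
\end{center}
If $\theta>2/3$, compliance then falls abruptly back to a tenth, and the cycle repeats.

\medskip\noindent\textit{Intuition.}
More reluctant citizens pay only if they are more likely to be pivotal, and this requires a thinner cushion. As long as any cushion remains, the fund exceeds the standard on average, so the standard keeps rising. It stops only when the cushion is gone. At that point a further loss of contributors makes the others less pivotal, and they leave too.

\section{Analysis}\label{sec:analysis}

\subsection{Citizens' Incentives}

It is convenient to measure the standard in units of compliance. Let
\[
r_t=\frac{\tau_t-k}{n},\qquad u_t=N(y_t-r_t),\qquad v_t=\frac{u_t}{w}.
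\]
Thus $u_t$ is the number of contributors beyond those needed to meet the standard in expectation. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Incentives]\label{lem:inc}
Compute $\Lambda$ with $aN/w$ and $k/N$ in place of $\alpha$ and $\kappa$. Uniformly over citizens, and over states with $0<\tau\le N$ and $y$ in a compact subset of $(0,1)$,
\[
\Delta_i=\Lambda(y)\,e^{-v^2/(2y(1-y))}+O(1/w),\qquad
\Pr(X\ge\tau)=\Phi\Big(\frac{v}{\sqrt{y(1-y)}}\Big)+O(1/w).
\]
\end{lemma}

Compliance $p\in(\pl,p^*]$ therefore reproduces itself when the expected fund lies $\xi(p)$ standard deviations above the standard, that is, when $v=V(p)$, where
\[
\xi(p)=\sqrt{2\log\frac{\Lambda(p)}{F^{-1}(p)}},\qquad V(p)=\xi(p)\sqrt{p(1-p)}.
\]
The Governor then provides with probability close to $\Phi(\xi(p))$. The cushion $V(p)$ tends to infinity as $p\downarrow\pl$. By (A4), it vanishes like $\sqrt{p^*-p}$ at the ceiling.

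\subsection{The Limits of Commitment}

As a benchmark, replace \eqref{eq:rule} by a \emph{provision policy}. In each period a policy announces a binding schedule $g_t(\cdot)$ with $0\le g_t(X)\le X$. The schedule may depend on the entire history, including the current actions, and the revising citizen computes his gain from it. Let $\chi_t=\E_t[g_t(X_t)]/\E_t[X_t]$ be the share of the fund that is provided in expectation, where $\E_t$ conditions on the history and the schedule at the start of period $t$.

\begin{proposition}[Limits of commitment]\label{prop:limits}
Fix $\delta>0$. With probability tending to one, the following hold up to date $\exp(N^{1/5})$.
\begin{enumerate}[label=(\roman*)]
\item Under any policy, $y_t\le p^*+\delta$.
\item If the same nondecreasing schedule is used in every period, $y_t\le\pl+\delta$.
\item Suppose $F$ is concave on $[0,\infty)$. Let $p\in(\pl,p^*]$, and let $\delta'>0$ be small enough given $p$ and $\delta$. Under any policy, on every stretch of at least $N$ consecutive periods with $|y_t-p|\le\delta'$, the average of $\chi_t$ is at most $\Phi(\xi(p))+\delta$.
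\end{enumerate}
\end{proposition}

Part (ii) covers the honest rule $g(X)=X$, every fixed threshold and every fixed matching scheme. Lemma~\ref{lem:inc} and Proposition~\ref{prop:limits} are proved in Appendix A.

\section{Rise and Collapse}\label{sec:cycles}

We return to the Governor. Let $\bar p$ be the least $p\in(\pl,p^*]$ with $V(p)=d$, so that $\bar p=p^*$ when $d=0$. Define
\[
T=\frac{N}{\lambda w},\qquad S=\int_{\pl}^{\bar p}\frac{dp}{V(p)-d}.
\]
Then $S$ is finite if $d=0$ and infinite if $d>0$. For $s<S$, define $P(s)$ by
\[
\int_{\pl}^{P(s)}\frac{dp}{V(p)-d}=s ,
\]
and put $P(s)=\bar p$ for $s\ge S$. Thus $P$ solves $P'=V(P)-d$, starting from $\pl$.

We say that the economy is \emph{at level $p$} along a sequence of dates $t=t_N$ if
\[
y_t\to p\ \text{ and }\ \tau_t/N\to x(p)\ \text{ in probability},\qquad \Pr(g_t>0)\to\Phi(\xi(p)).
\]

\begin{theorem}[Rise and collapse]\label{thm:main}
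Assume (A1)--(A4), and start from the free-riding level.
\begin{enumerate}[label=(\alph*)]
\item \emph{Long memory.} Let $d=0$ and $\theta>2/3$. For every $s>0$ that is not a multiple of $S$, the economy is at level $P(s\bmod S)$ at dates $\lfloor sT\rfloor$.
\item \emph{Short memory.} Let $d=0$ and $\theta<2/3$. For every $s>0$, the economy is at level $P(s)$ at dates $\lfloor sT\rfloor$.
\item \emph{Slack.} Let $d>0$ and $V'(\bar p)<0$. For every $s>0$, the economy is at level $P(s)$ at dates $\lfloor sT\rfloor$.
\end{enumerate}
In (b) and (c), the economy is also at level $\bar p$ along any dates $t_N$ that are bounded by a power of $N$ and satisfy $t_N/T\to\infty$.
\end{theorem}

The proof is in Appendix B. By Sard's theorem, the condition $V'(\bar p)<0$ holds for almost every $d>0$.

In (a) and (b) the Governor reaches the bound in Proposition~\ref{prop:limits}(i), although she has no commitment power and need know nothing about costs. In all three cases she provides at level $p$ the share $\Phi(\xi(p))$ that appears in Proposition~\ref{prop:limits}(iii). At the ceiling this share is one half.

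\medskip\noindent\textit{Intuition.}
At the ceiling, $u$ has unit noise and a drift of roughly $-u^2/k-\lambda u$, up to constants. The first term is the loss of pivotality. The second is the standard following compliance, and it rescues a shortfall only while $|u|$ is below order $\lambda k$. Typical fluctuations are of order $\lambda^{-1/2}$. The two are equal when the memory is $k^{2/3}$. With a longer memory, expectations come down too slowly to stop a run.

\begin{corollary}[Expectation management]\label{cor:eff}
Fix $F$, $\kappa$ and $\delta>0$, and let $F(\infty)=\sup F$. For every large enough $\alpha$ satisfying (A4), there is a slack $d>0$ to which Theorem~\ref{thm:main}(c) applies and for which
\[
\bar p\ge F(\infty)-\delta,\qquad \Phi(\xi(\bar p))\ge1-\delta.
\]
\end{corollary}

\begin{proof}
Choose $d_0>0$ with $\Phi(2d_0)\ge1-\delta$. The function $F^{-1}$ is bounded on $(\pl,F(\infty)-\delta]$, so for large $\alpha$ we have $B>0$ and $V>d_0+1$ there. Take any $d\in(d_0,d_0+1)$ with $V'(\bar p)<0$. Then $\xi(\bar p)\ge 2V(\bar p)=2d$.
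\end{proof}

Without slack and with $\theta>2/3$, the same economy collapses periodically, however large $\alpha$ is.

\begin{corollary}[Audits can lower the ceiling]
Let $\kappa=0$. Multiplying $k$ by a constant greater than one, with $a$ and $F$ unchanged, strictly lowers $p^*$.
\end{corollary}

\begin{proof}
The change lowers $\alpha$, and so makes $B$ negative at the former ceiling.
\end{proof}

When the audit rate vanishes and $z$ is fixed, audits have no deterrent effect in the limit. They do add noise to the fund, which makes each citizen less pivotal. In Section~\ref{sec:example}, four times as many audits reduce the ceiling from $0.5$ to $0.2$.

\section{Conclusion}\label{sec:conclusion}

In the one-shot game, a committed fixed threshold can reproduce the Governor's behavior in any given equilibrium. Over time the two differ sharply. In the large economies studied here, a fixed threshold leaves citizens free-riding, while an adaptive standard takes them as far as any provision policy could. An unbiased standard with a long memory then uses up the margin that made compliance stable, and a small slack preserves it.

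Our results do not cover forward-looking citizens, a return that stays fixed as $N$ grows, memories with $\theta\le1/2$, or the critical case $\theta=2/3$ without slack. They also rely on citizens knowing the current number of contributors. Whether the cycle survives coarser information is a natural next question.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Al-Najjar, N. I., \& Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92, 318--342.
\item Anwar, C. M. S., Matros, A., \& SenGupta, S. (2022). Public good provision with a governor. arXiv:2210.10642, revised version.
\item Berglund, N., \& Landon, D. (2012). Mixed-mode oscillations and interspike interval statistics in the stochastic FitzHugh--Nagumo model. \emph{Nonlinearity}, 25, 2303--2335.
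\item Besley, T. (2020). State capacity, reciprocity, and the social contract. \emph{Econometrica}, 88, 1307--1335.
\item Bicchieri, C., \& Duffy, J. (1997). Corruption cycles. \emph{Political Studies}, 45, 477--495.
\item Blume, L. E. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5, 387--424.
\item Davies, J. C. (1962). Toward a theory of revolution. \emph{American Sociological Review}, 27, 5--19.
\item Dziuda, W., Gitmez, A. A., \& Shadmehr, M. (2021). The difficulty of easy projects. \emph{American Economic Review: Insights}, 3, 285--302.
\item Fudenberg, D., Levine, D., \& Pesendorfer, W. (1998). When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79, 46--71.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14, 502--525.
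\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Holmstr\"om, B. (1982). Moral hazard in teams. \emph{Bell Journal of Economics}, 13, 324--340.
\item Karandikar, R., Mookherjee, D., Ray, D., \& Vega-Redondo, F. (1998). Evolving aspirations and cooperation. \emph{Journal of Economic Theory}, 80, 292--331.
\item Meacci, L., Mu\~noz, F. J., \& Nu\~no, J. C. (2026). Analytical modelling of compliance dynamics under fiscal feedback: Tipping thresholds, intervention costs and hysteresis. arXiv:2611.29688.
\item Muratov, C. B., \& Vanden-Eijnden, E. (2008). Noise-induced mixed-mode oscillations in a relaxation oscillator near the onset of a limit cycle. \emph{Chaos}, 18, 015111.
\item Myatt, D. P., \& Wallace, C. (2008). When does one bad apple spoil the barrel? An evolutionary analysis of collective action. \emph{Review of Economic Studies}, 75, 499--527.
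\item Palfrey, T. R., \& Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24, 171--193.
\item Phelan, C. (2006). Public trust and government betrayal. \emph{Journal of Economic Theory}, 130, 27--43.
\item Pichler, E., \& Shapiro, A. M. (2017). Public goods games on adaptive coevolutionary networks. \emph{Chaos}, 27. arXiv:1609.05542.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77, 279--303.
\item Vatutin, V. A., \& Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and Its Applications}, 27, 734--743.
\end{list}

\appendix
\section*{Appendix A: Incentives and the Limits of Commitment}

In both appendices $N$ is large, and $c,C$ are positive constants that may change from line to line. By (A1), $w$ is of order $\sqrt k$, so $w^2\le CN$ and $a=O(1/w)$.

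We compute $F,\Lambda,B,\pl,p^*,V,\bar p,P,S$ from the data of the $N$th economy, namely $k/N$, $aN/w$ and the average of the $F_i$. By (A3) and the Arzel\`a--Ascoli theorem, that average converges in $C^1$ on compact sets. Given (A4), and $V'(\bar p)<0$ when $d>0$, all these objects converge to their counterparts in the text. Constants can therefore be taken independent of $N$.

We use the following known facts. A hypergeometric variable $Y$ is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Any such sum has a log-concave probability function. If its mean is $\mu$ and its variance is $\varsigma^2$, then for all integers $h$,
\begin{equation}\label{eq:llt}
\Big|\Pr(Y=h)-\frac1\varsigma\Phi'\Big(\frac{h-\mu}{\varsigma}\Big)\Big|\le\frac{C}{\varsigma^2},\qquad
\Big|\Pr(Y\le h)-\Phi\Big(\frac{h-\mu}{\varsigma}\Big)\Big|\le\frac C\varsigma ,
\end{equation}
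with $C$ absolute. These are Platonov's local bound and the Berry--Esseen bound; see Pitman (1997).

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
Let $Q$ be the law of the fund given that citizen $i$ shirks and is not audited. His action matters only when he is not audited, so for any schedule $g$,
\begin{equation}\label{eq:gain}
\Delta_i=\frac{an}{N}\sum_hQ(h)\big(g(h+1)-g(h)\big).
\end{equation}
Put $\mu=k+ny$, $\varsigma=(n/N)w\sqrt{y(1-y)}$ and $\xi_h=(\mu-h)/\varsigma$. Both $Q$ and the law of $X$ are shifted hypergeometric laws, with mean $\mu+O(1)$ and variance $\varsigma^2(1+O(1/N))$. By \eqref{eq:llt}, both give $h$ the probability $\Phi'(\xi_h)/\varsigma+O(w^{-2})$. Since $h=\mu-\xi_h\varsigma$ and $\xi\Phi'(\xi)$ is bounded,
\begin{equation}\label{eq:local}
\frac{an}{N}\,h\,Q(h)=\Lambda(y)e^{-\xi_h^2/2}+O(1/w)\qquad(0\le h\le N).
\end{equation}
Under \eqref{eq:rule}, the sum in \eqref{eq:gain} equals $\tau Q(h)$ with $h=\lceil\tau\rceil-1$, and $\xi_h=v/\sqrt{y(1-y)}+O(1/w)$. This proves the first formula. The second follows from \eqref{eq:llt}.
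\end{proof}

The next lemma is deterministic and is used repeatedly. We call $\mu_t$ the \emph{drift} of $Z$.

\begin{lemma}[Drift and barriers]\label{lem:drift}
Suppose that $|Z_{t'}-Z_t-\sum_{t\le i<t'}\mu_i|\le2\ell\sqrt{t'-t}$ for all $t<t'$, and let $\beta>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu_i\ge\beta$ for $t\le i<t'$, then $Z_{t'}-Z_t\ge\beta(t'-t)/2-2\ell^2/\beta$.
\item Let the steps of $Z$ be at most $D$ in size. Then $Z$ cannot cross an interval of length greater than $D+2\ell^2/\beta$ downward while its drift inside the interval is at least $\beta$.
\end{enumerate}
The symmetric statements hold for drifts at most $-\beta$.
\end{lemma}

\begin{proof}
Part (i) follows from $2\ell\sqrt m\le\beta m/2+2\ell^2/\beta$. For (ii), apply (i) from the last entry into the interval before the crossing is completed.
\end{proof}

We call an interval as in (ii) a \emph{barrier}. Let $I_t=j_{t+1}-j_t$. Its conditional mean is
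\begin{equation}\label{eq:b}
b_t=\E_tI_t=\frac1N\sum_iF_i(\Delta_{it})-y_t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Take $\ell=N^{1/5}$. By the Azuma--Hoeffding inequality and a union bound over pairs of dates, with probability tending to one Lemma~\ref{lem:drift} applies to $j$, with drift $b$, up to date $\exp(N^{1/5})$.

Let $\Psi(\chi)=\exp(-\Phi^{-1}(\chi)^2/2)$, with $\Psi(0)=\Psi(1)=0$. This function is continuous, and it is concave because $\Psi'=-\sqrt{2\pi}\,\Phi^{-1}$. We claim that, uniformly over schedules and over $y$ in a compact subset of $(0,1)$,
\begin{equation}\label{eq:np}
\Delta_i\le\Lambda(y)\Psi(\chi)+o(1).
\end{equation}
By the local estimate above and Chebyshev's inequality, $Q$ and the law of $X$ are $o(1)$ apart in total variation. Hence $\chi=\sum_h g(h)Q(h)/\mu+o(1)$. By log-concavity, $Q(h-1)/Q(h)$ is nondecreasing. By the Neyman--Pearson lemma, among schedules with a given value of $\sum_h g(h)Q(h)$, the gain \eqref{eq:gain} is largest for a mixture of two adjacent schedules of the form $X\mathbf 1\{X>h\}$. For such a schedule, the sum in \eqref{eq:gain} is $hQ(h)+\sum_{h'\ge h}Q(h')$. By \eqref{eq:local} and \eqref{eq:llt}, it has gain $\Lambda(y)\Psi(\Phi(\xi_h))+o(1)$ and share $\Phi(\xi_h)+o(1)$. Concavity and uniform continuity of $\Psi$ now give \eqref{eq:np}.

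\emph{(i)} Since $\Psi\le1$, we have $b_t\le B(y_t)+o(1)$ for $y_t$ near $p^*$. By (A4), for small $\delta$ the range $y\in[p^*+\delta/2,p^*+\delta]$ is a barrier.

\emph{(ii)} Let $\Delta(j)$ be the gain when $j$ others contribute. These numbers are nonnegative, and their sum telescopes to at most $aN=O(w)$. By \eqref{eq:b},
\[
b_t\le\pl-y_t+C\big(\Delta(j_t)+\Delta(j_t-1)\big).
\]
The last term exceeds $\delta/4$ for only $O(w)$ values of $j_t$. Between $(\pl+\delta/2)N$ and $(\pl+\delta)N$ there is therefore an interval, with length at least of order $N/w\ge c\sqrt N$, on which $b_t\le-\delta/4$. Since $\ell^2=N^{2/5}$, it is a barrier.

\emph{(iii)} On the stretch, $j$ changes by at most $2\delta'N$, so the average of $b_t$ is at least $-2\delta'-o(1)$. Let $\bar\chi$ be the average of $\chi_t$. By \eqref{eq:b}, \eqref{eq:np} and Jensen's inequality,
\[
F\big(\Lambda(p)\Psi(\bar\chi)\big)\ge p-C\delta'-o(1).
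\]
The left side is strictly decreasing in $\bar\chi$ on $[1/2,1]$, and it equals $p$ at $\bar\chi=\Phi(\xi(p))$. The claim follows.
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

\subsection*{Preliminaries}

Fix $M$ so large that $N^M/T\to\infty$ and that all dates in the theorem are below $N^M$. Now let $\ell=\log N$. By (A2), $\lambda=w^{-2\theta+o(1)}$, so $\lambda w\ell\to0$. Both $N$ and $1/\lambda$ are $o(T)$.

Let $\zeta_t=N(X_t-k)/n-j_t$ be the audit noise. By \eqref{eq:update},
\begin{equation}\label{eq:dyn}
N(r_{t+1}-r_t)=\lambda(u_t-dw+\zeta_t),\qquad u_{t+1}-u_t=I_t-\lambda(u_t-dw+\zeta_t).
\end{equation}
The variable $\zeta_t$ is $-N/n$ times the centered number of audited contributors. Hoeffding's (1963) bound for sampling without replacement gives $\E_te^{\vartheta\zeta_t/w}\le e^{C\vartheta^2}$ for all real $\vartheta$. By the martingale Chernoff bound and a union bound, with probability at least $1-CN^{2M}e^{-c\ell^2}\to1$,
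\begin{equation}\label{eq:good}
\Big|\sum_{t\le i<t'}(I_i-b_i)\Big|\le\ell\sqrt{t'-t},\qquad
\Big|\sum_{t\le i<t'}\zeta_i\Big|\le w\ell\sqrt{t'-t}\qquad(t<t'\le N^M).
\end{equation}
We work on this event. It gives $|\zeta_t|\le w\ell$. Since $u_0=0$, induction in \eqref{eq:dyn} gives $\lambda|u_t|\le2$. So the steps of $Nr$ and $u$ are at most $4$ in size. Lemma~\ref{lem:drift} applies to
\[
j\ \text{ with drift } b_t,\qquad u\ \text{ with drift } b_t-\lambda w(v_t-d),\qquad Tr\ \text{ with drift } v_t-d .
\]

By (A4), there is a compact interval $J\subset(0,1)$, with $[\pl,p^*]$ in its interior, on which
\begin{equation}\label{eq:B}
c\le B(p)/(p^*-p)\le C\qquad(p\ne p^*).
\end{equation}
Define $G(p,v)=F\big(\Lambda(p)e^{-v^2/(2p(1-p))}\big)-p$. Gains are nonnegative, so \eqref{eq:b} and Lemma~\ref{lem:inc} give
\begin{equation}\label{eq:bG}
b_t\ge\pl-y_t\ \text{ always},\qquad b_t=G(y_t,v_t)+O(1/w)\ \text{ if }y_t\in J .
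\end{equation}
When $v_t$ is bounded we have $y_t-r_t=O(1/w)$, so $y_t$ may be replaced by $r_t$ in $G$.

The function $G$ is strictly decreasing in $|v|$. It tends to $\pl-p$ as $|v|\to\infty$, uniformly on $J$. For $p\in(\pl,p^*]$ it vanishes at $|v|=V(p)$. By (A3), for $p\in J$ and some $q\in[c,C]$,
\begin{gather}
B(p)-Cv^2\le G(p,v)\le B(p)-c\min\{v^2,1\},\label{eq:G1}\\
G(p,v)=B(p)-qv^2+O\big(v^4+|p-p^*|v^2\big).\label{eq:G2}
\end{gather}
In particular $V(p)\ge c\sqrt{p^*-p}$. We set $V=0$ above $p^*$.

Fix a small $\delta>0$, which we send to zero after $N\to\infty$. The constants $c,C$ do not depend on $\delta$, but $O(\cdot)$ and $o(\cdot)$ may. Choose $A\ge d+3$ such that
\begin{equation}\label{eq:A}
G(p,v)\le-\delta/2\qquad\text{for }p\in J,\ p\ge\pl+\delta,\ |v|\ge A .
\end{equation}

\subsection*{The Rise}

\paragraph{Step 1: Bounds valid at all dates.}
The first part of \eqref{eq:bG} and Lemma~\ref{lem:drift} give $y_t\ge\pl-o(1)$. When $y-p^*\in[w^{-2/3}/2,\,w^{-2/3}]$, the drift of $j$ is at most $-cw^{-2/3}$, by \eqref{eq:B}--\eqref{eq:G1}. This range is a barrier, because $Nw^{-4/3}\ge cw^{2/3}\gg\ell^2$. So $y_t\le p^*+w^{-2/3}$, and $y_t\in J$ at all dates. Since $r_t$ is a weighted average of $y_0$ and of the numbers $y_i+(\zeta_i-dw)/N$,
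\begin{equation}\label{eq:range}
\pl-o(1)\le r_t\le p^*+2w^{-2/3}.
\end{equation}

While $y>\pl+\delta$ and $v>A$, both $j$ and $u$ have drift at most $-\delta/4$, so neither rises by more than $O(\ell^2)$. The initial state is outside this region. Looking back to the last entry into it shows that, at every date, either $y_t\le\pl+2\delta$ or $v_t\le A+1$. Hence
\begin{equation}\label{eq:vA}
v_t\le A+1\qquad\text{whenever }r_t\ge\pl+2\delta .
\end{equation}

\paragraph{Step 2: The cushion adjusts quickly.}
Suppose that $r_t\ge\pl+3\delta$, and that $v\ge-o(1)$ during the $\lceil w^{3/2}\rceil$ periods up to $t$. We claim that
\begin{equation}\label{eq:track}
v_t=V(r_t)+o(1).
\end{equation}
During these periods $r$ moves by $O(w^{3/2}/N)=o(1)$, and $v$ is bounded by \eqref{eq:vA}. So the drift of $u$ is $G(r_t,v)+o(1)$. Fix $\eta>0$. The drift is negative and bounded away from zero when $v\ge V(r_t)+\eta$. If $V(r_t)\ge2\eta$, it is positive and bounded away from zero when $-o(1)\le v\le V(r_t)-\eta$. By Lemma~\ref{lem:drift}, within $O(w)$ periods $v$ comes within $3\eta$ of $V(r_t)$, and it remains there. If $V(r_t)<2\eta$, the lower bound holds by hypothesis. This proves \eqref{eq:track}.

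\paragraph{Step 3: Leaving the free-riding level.}
Call a date \emph{low} if $r\le\pl+3\delta$. Date $0$ is low. Let $t_0$ be a low date, and let $t_1$ be the first later date with $r\ge\pl+4\delta$.

Starting at $t_0$, as long as $v<-1$ the drift of $Tr$ is at most $-1$. By \eqref{eq:range} this lasts at most $7\delta T$ periods, during which $r$ rises by at most $o(1)$. We thus reach a date before $t_1$ with $v\ge-1$.

Since $G(\pl,d+3)\ge c$ and $\delta$ is small, until $t_1$ the drift of $u$ is at least $c$ whenever $|v|\le d+3$. So $v$ stays above $-2$, reaches at least $d+2$ within $O(w)$ periods, and then stays at least $d+1$ up to $t_1$. In this last stretch $Tr$ has drift at least $1$. Therefore
\[
t_1-t_0\le C\delta T,\qquad v_{t_1}\ge1 .
\]

\paragraph{Step 4: Following the path $P$.}
By \eqref{eq:B}--\eqref{eq:G1}, there is a constant $c_1\in(0,1/2)$ with the following property. If $0<\gamma\le\delta$, $r_t\le p^*-\gamma$ and $c_1\sqrt\gamma\le v_t\le c_1\sqrt{2\gamma}$, then
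\begin{equation}\label{eq:floor}
\text{the drift of $u$ is at least }c\gamma-\lambda w\sqrt\gamma-C/w .
\end{equation}
With $\gamma=\delta$ this is a barrier. So $v\ge c_1\sqrt\delta$ from $t_1$ up to and including the first date with $r\ge p^*-\delta$.

Let $t_2$ be the first date after $t_1$ with $r\ge\bar p-\delta$. In the first $\lceil w^{3/2}\rceil$ periods after $t_1$, $r$ moves by $o(1)$. From then until $t_2$, and as long as $r\ge\pl+3\delta$, Step 2 shows that $Tr$ has drift $V(r)-d+o(1)$. This is positive and bounded away from zero on $[\pl+3\delta,\bar p-\delta]$. Hence $r$ stays above $\pl+3\delta$, we have $t_2-t_1=O(T)$, and
\[
r_t=\pl+4\delta+\frac1T\sum_{t_1\le i<t}\big(V(r_i)-d\big)+o(1)\qquad(t_1\le t\le t_2).
\]
The function $V$ is Lipschitz on the relevant range. Gronwall's inequality gives $r_t=P\big(s_\delta+(t-t_1)/T\big)+o(1)$, where $P(s_\delta)=\pl+4\delta$. Since $V\ge d+3$ on $(\pl,\pl+4\delta]$, we have $s_\delta\le4\delta$. Together with Step 3,
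\begin{equation}\label{eq:path}
\big|P^{-1}(r_t)-(t-t_0)/T\big|\le C\delta\qquad(t_1\le t\le t_2).
\end{equation}

\paragraph{Step 5: Parts (b) and (c).}
Take $t_0=0$. In case (c), let $\delta$ be so small that $\bar p+3\delta<p^*$ and $V<d$ on $(\bar p,\bar p+2\delta]$. The barrier of Step 4 and the estimate \eqref{eq:track} remain valid after $t_2$ as long as $|r-\bar p|\le2\delta$. The drift of $Tr$ is then bounded away from zero, with positive sign on $[\bar p-2\delta,\bar p-\delta]$ and negative sign on $[\bar p+\delta,\bar p+2\delta]$. So $|r_t-\bar p|\le2\delta$ and \eqref{eq:track} hold at all dates after $t_2$.

In case (b), let $L=c_2\lambda w^2$ for a small constant $c_2>0$. By \eqref{eq:B}--\eqref{eq:G1} and \eqref{eq:range}, when $u\in[-2L,-L]$ its drift is at least
\[
\lambda L-CL^2/w^2-Cw^{-2/3}\ \ge\ \lambda L/2 .
\]
Here we used $L^2/w^2=c_2\lambda L$ and $\lambda L=w^{2-4\theta+o(1)}\gg w^{-2/3}$. The interval is a barrier, because $\lambda L^2=w^{4-6\theta+o(1)}\gg\ell^2$. Thus $v_t\ge-2c_2\lambda w=-o(1)$ at all dates, and \eqref{eq:track} holds whenever $r_t\ge\pl+3\delta$. As in case (c), $r$ stays above $p^*-2\delta$ after $t_2$. It is bounded above by \eqref{eq:range}.

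In both cases, combine these bounds with \eqref{eq:path} and let $\delta\to0$. At the dates in the theorem, $r_t$ converges in probability to the stated level $p$, and $v_t$ converges to $V(p)$. Hence $y_t\to p$ and $\tau_t/N\to x(p)$. Lemma~\ref{lem:inc} gives $\Pr(g_t>0)\to\Phi(\xi(p))$. This proves (b) and (c).

\subsection*{The Collapse}

From now on $d=0$ and $\theta>2/3$. Choose $\varepsilon\in(0,1/40)$ with $2\theta>4/3+6\varepsilon$, so that $\lambda\le w^{-4/3-6\varepsilon}$. Put
\[
W=w^{\varepsilon},\qquad U=w^{2/3}W,\qquad \rho=U^2/w^2=W^3/U,\qquad m=\lceil U^2W^8\rceil .
\]
Note that $m\le w/\rho=o(T)$.

The difficulty is to rule out that the economy lingers near the ceiling, where drift and noise are of similar size. The next lemma shows that the standard cannot stop rising there unless compliance breaks away from it.

\begin{lemma}[No rest at the ceiling]\label{lem:rest}
Fix $K\ge2$. There is $c_K>0$ such that, with probability tending to one, the following holds for every block of $m$ consecutive periods before $N^M$. If $|u_t|\le KU$ and $|r_t-p^*|\le2\rho$ throughout the block, then $Tr$ increases over the block by at least $c_K\,mw/U^2$.
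\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. We add to \eqref{eq:good} the same bound $\ell\sqrt{t'-t}$ for the sums of $I_t-b_t-\lambda\zeta_t$ and of $I_t^2-\E_tI_t^2$, each weighted by $(u_t/KU)^i\,\mathbf 1\{|u_t|\le KU\}$ for $i=0,1,2$. These are uniformly sub-Gaussian martingale differences, so the event still has probability tending to one.

Consider a block as in the statement, and write $\av{\cdot}$ for averages over it. Let $D_t=u_{t+1}-u_t$. Let $B_0$ and $\nu$ be the values of $B(r_t)$ and $\E_tI_t^2$ at its first date. Then $B_0=O(\rho)$. Put
\[
f(u)=B_0-qu^2/w^2 .
\]

\emph{First moments.} We have $\E_tD_t=f(u_t)+O(U^{-1}W^{-4})$. Indeed, the errors are $O(1/w)$ from \eqref{eq:bG}, $O(\rho^2)$ from \eqref{eq:G2}, $O(m\lambda\ell/w)$ from the movement of $r$ within the block, and $O(\lambda U)$ from the term $\lambda u_t$. Each of these is $O(w^{-2/3-5\varepsilon})$.

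\emph{Second moments.} We have
\[
\E_tI_t^2=\frac1N\sum_i\Big[c_{it}\big(1-F_i(\Delta_{it})\big)+(1-c_{it})F_i(\Delta_{it})\Big],
\]
so $c\le\nu\le1$ by (A3). Within the block at most $m$ citizens change action, and $\Delta_{it}=\Lambda(p^*)+O(\rho)$. Hence $\E_tI_t^2=\nu+O(\rho+m/N)$. Also $D_t^2=I_t^2+O(\lambda w\ell)$. All these errors are $O(w^{-1/3})$.

Since $\ell/\sqrt m\le\ell U^{-1}W^{-4}$, the martingale bounds give, for $i=0,1,2$,
\begin{equation}\label{eq:mom}
\av{u^iD}=\av{u^if(u)}+O(U^{i-1}\ell W^{-4}),\qquad \av{u^iD^2}=\nu\av{u^i}+O(U^iw^{-1/3}).
\end{equation}

We now telescope two functions of $u$ over the block. The first is $u^2$, which gives $2\av{uD}+\av{D^2}=O(U^2/m)=o(1)$. By \eqref{eq:mom}, $2\av{uf(u)}=-\nu+o(1)$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:f2}
\av{f(u)^2}\ge c/U^2 .
\end{equation}
The second is the antiderivative $B_0u-qu^3/(3w^2)$ of $f$, which is $O(\rho U)$ on the block. It gives
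\[
\av{f(u)D}-\frac q{w^2}\av{uD^2}-\frac q{3w^2}\av{D^3}=O(\rho U/m).
\]
By \eqref{eq:mom} and the identities $\rho/U=U/w^2=W^3/U^2$,
\[
\frac{q\nu}{w^2}\av u=\av{f(u)^2}+O\Big(\frac{\ell}{WU^2}+\frac{W^3w^{-1/3}}{U^2}+\frac1{w^2}+\frac1{W^5U^2}\Big).
\]
The error is $o(U^{-2})$, so \eqref{eq:f2} gives $\av v\ge cw/U^2$. Over the block, $Tr$ increases by $m\av v+O(\ell\sqrt m)$. Finally, $\ell\sqrt m=o(mw/U^2)$.
\end{proof}

\paragraph{Step 6: Reaching the ceiling.}
For $\gamma\ge\rho/2$, the bound in \eqref{eq:floor} is at least $c\gamma$, since $\lambda w=o(\sqrt\rho)$ and $1/w=o(\rho)$. The corresponding range of $u$ has length $cw\sqrt\gamma$. It is a barrier, because $w\gamma^{3/2}\ge cW^3\gg\ell^2$.

At $t_2$ we have $r\ge p^*-\delta$ and $v\ge c_1\sqrt\delta$. Take $\gamma=\delta/2,\delta/4,\dots$ in turn, ending with the first value that is at most $\rho$. Stage $\gamma$ starts with $r\ge p^*-2\gamma$ and $v\ge c_1\sqrt{2\gamma}$, and ends when $r\ge p^*-\gamma$. The barrier keeps $v\ge c_1\sqrt\gamma$ through the end of the stage, as the next stage requires. By Lemma~\ref{lem:drift}(i) for $Tr$, the stage lasts at most $C\sqrt\gamma\,T+C\ell^2/\gamma$ periods. Summing over stages, we reach a date $t_3$ with
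\[
t_3-t_2\le C\sqrt\delta\,T,\qquad r_{t_3}\ge p^*-\rho,\qquad 0<v_{t_3}\le A+1 .
\]

\paragraph{Step 7: Compliance breaks away.}
Choose a large constant $K$. Suppose $r_t\ge p^*-2\rho$ and $(K-1)U\le|u_t|\le(A+2)w$. Then $\lambda w|v_t|=o(\min\{v_t^2,1\})$. By \eqref{eq:B}--\eqref{eq:G1}, the drift of $u$ is at most
\begin{equation}\label{eq:down}
C\rho-c\min\{v_t^2,1\}+\lambda w|v_t|+O(1/w)\ \le\ -\rho .
\end{equation}
Intervals of length $U$ in this range are barriers, since $U\rho=W^3\gg\ell^2$. Moreover, while $|u|\le(A+2)w$, the steps of $r$ are $O(\lambda\ell/w)$. In $O(w/\rho)$ such periods, $r$ therefore moves by $O(\lambda\ell/\rho)=o(\rho)$.

We now also work on the event of Lemma~\ref{lem:rest}. Let $t_4$ be the first date after $t_3$ with $u<-KU$. By \eqref{eq:down}, within $O(w/\rho)$ periods of $t_3$ we have $u\le(K-1)U$. From then on $u\le KU$ as long as $r\ge p^*-2\rho$. Divide the subsequent dates into blocks of length $m$. Before $t_4$, $r$ moves by $o(\rho)$ within a block, and by Lemma~\ref{lem:rest} it increases over every completed block. By induction, $r\ge p^*-\rho-o(\rho)$ up to $t_4$, and the lemma applies to every block completed before $t_4$. But $r\le p^*+\rho$ by \eqref{eq:range}. Hence
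\[
t_4-t_3=O(w/\rho)+O(T\rho U^2/w)=o(T),
\]
because $\rho U^2/w=w^{-1/3+4\varepsilon}$.

\paragraph{Step 8: The fall.}
By \eqref{eq:down}, after $t_4$ the variable $u$ stays below $-(K-1)U$ until it passes $-(A+1)w$. This takes $O(w/\rho)$ periods, during which $r$ remains above $p^*-2\rho$.

From then on, as long as $y\ge\pl+\delta$, \eqref{eq:A} and $\lambda w\to0$ make $v\in[-A-1,-A]$ a barrier. So $v\le-A$, the drift of $j$ is at most $-\delta/4$, and $y$ falls below $\pl+\delta$ within $O(N)$ periods.

After that, as long as $r>\pl+3\delta$, any $y\le\pl+2\delta$ implies $v\le-\delta N/w<-A$. Thus $y\in[\pl+\delta,\pl+2\delta]$ is a barrier, and $Tr$ has drift at most $-\delta N/w$. A low date $t_0'$ follows within $O(Tw/N)=O(1/\lambda)$ periods. In total, $t_0'-t_4=o(T)$.

\paragraph{Step 9: Part (a).}
Since $V(p)\ge c\sqrt{p^*-p}$, we have $0\le S-P^{-1}(p^*-\delta)\le C\sqrt\delta$. By \eqref{eq:path} and Steps 6--8, a low date $t_0$ is followed by a low date $t_0'$ with
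\[
\big|(t_0'-t_0)/T-S\big|\le C\sqrt\delta .
\]
Fix $s>0$ that is not a multiple of $S$, and apply this $\lfloor s/S\rfloor$ times, starting from date $0$. We obtain a low date $t_0$ such that $s-t_0/T$ is within $C(1+s)\sqrt\delta$ of $s\bmod S$. For small $\delta$, the date $t=\lfloor sT\rfloor$ then lies between $t_1+\lceil w^{3/2}\rceil$ and $t_2$ in the cycle that begins at $t_0$. So \eqref{eq:track} and \eqref{eq:path} hold at $t$. Letting $\delta\to0$ shows that $r_t\to P(s\bmod S)$ and $v_t\to V(P(s\bmod S))$ in probability. The conclusion follows as in Step 5. \qed

\end{document}
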